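\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ttG}{\mathtt{G}}
\newcommand{\ttL}{\mathtt{L}}
\newcommand{\sfg}{\mathsf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hg}{\hat{g}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Ric}{\mathrm{Ric}}
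\newcommand{\Scl}{\mathrm{Scl}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\SOO}{\mathrm{SO}}
\newcommand{\Ro}{\mathring{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Ricci-flat vector bundles]{Ricci-flat metrics on vector bundles associated with Stiefel manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every vector bundle of rank at least three associated with the Stiefel bundle over a real, complex or quaternionic Grassmann manifold carries a complete Ricci-flat metric with Euclidean volume growth, once the ambient dimension is large. The representation defining the bundle is arbitrary, and the base may be a product of Grassmann manifolds. The metrics have quadratic curvature decay and generic holonomy, and their isometry groups can have arbitrarily large cohomogeneity. Thus they come neither from special holonomy nor from a reduction to ordinary differential equations. We compute the Ricci tensor of all invariant metrics on these bundles, then solve the resulting elliptic system on the fiber by perturbing the Bryant soliton, with estimates that are uniform in the dimension of the base.
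\end{abstract}
\maketitle

\section{Introduction}
In \cite{Nguyen}, Nguyen computed the curvatures of the Stiefel manifold $\St_{p,n}$ for the family of metrics of \cite{HML}, in which the fibers over the Grassmann manifold are scaled by a parameter $\alpha$. Such a metric is Einstein exactly when
$$(n-1)\alpha^2-(n-2)\alpha+\frac{p-2}{4}=0,$$
which recovers the metrics of Sagle and Jensen \cite{Sagle,Jensen}. That paper ends with the hope that deformations of this kind lead to new Einstein manifolds. Two features of the equation are our starting point. For $p=2$, the cone over the Einstein metric is the asymptotic cone of a complete Ricci-flat metric on a vector bundle \cite{Stenzel}. For $p>2$ and large $n$, the smaller root is close to $(p-2)/4n$, and at this root the curvature of the Stiefel bundle accounts for only a fraction $O(1/n)$ of the Ricci tensor. So the universal bundle, although far from trivial, is almost a product as far as the Einstein equation is concerned.

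We use the second observation to construct Ricci-flat metrics on all associated vector bundles. Let $\ttG$ be $\OO(p)$, $\SOO(p)$, $\mathrm{U}(p)$ or $\mathrm{Sp}(p)$, and let $\pi:\ttG\to\OO(m)$ be any representation with $m\geq3$. Our main result, Theorem \ref{thm:main}, says that for all large $n$ the total space
$$\St_{p,n}\times_{\ttG}\R^m$$
has a complete Ricci-flat metric with Euclidean volume growth and quadratic curvature decay. The same holds over products of Grassmann manifolds. This covers the tensor, symmetric and exterior powers of tautological bundles and their sums, whenever the rank is at least three. It also covers $\mathcal{O}(a_1)\oplus\dots\oplus\mathcal{O}(a_s)\to\mathbb{CP}^N$ for $s\geq2$ and large $N$, with no condition on the first Chern class. By Corollary \ref{cor:hol}, the restricted holonomy group is always the full rotation group. If $\pi$ is irreducible under the identity component of $\ttG$, the full isometry group has cohomogeneity at least $m-\dim\ttG-3$. The bound $m\geq3$ cannot be lowered (Remark \ref{rem:cone}).

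To our knowledge, the irreducible complete Ricci-flat metrics with Euclidean volume growth in the literature come from two sources. The first is special holonomy, as in \cite{Calabi,BS,Stenzel}. It allows large cohomogeneity, see \cite{CH,Cifarelli} for examples on vector bundles, but it constrains the characteristic classes. The second is a reduction to ordinary differential equations \cite{GPP,Bohm98,Bohm99,Chi}. It allows generic holonomy, but on a vector bundle it uses a structure group that is transitive on spheres, or else a trivial bundle. The closest earlier results are those of B\"ohm \cite{Bohm98,Bohm99}, which include the trivial bundles and the tautological bundle over $\mathbb{HP}^N$. For a general representation the Einstein equation remains a system of partial differential equations on $\R^m$.

We treat the dimension of the base as a large parameter. That Ricci flow and its solitons appear in such a limit is an idea of Perelman \cite[\S6]{Perelman}, see also \cite{Case}. In our case the fiber resembles the Bryant steady soliton near the zero section, and opens to a cone far from it. The work consists in inverting the linearized operator uniformly on the whole fiber. A Poincar\'e inequality on spheres (Lemma \ref{lem:angular}) shows that among tensors invariant under $y\mapsto -y$ only the rotationally symmetric ones can be unstable. This suffices, because $y\mapsto-y$ commutes with every representation. We also use DeTurck's gauge \cite{DeTurck}, a maximum principle from \cite{FLW} to remove it, and two devices from Brendle's work on steady solitons \cite{Brendle}: passing to a parabolic equation, and taking the Ricci tensor as a barrier.

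As for notation, $\Delta$ is the trace of $\nabla^2$ and $\cL$ is the Lie derivative. Symmetric $2$-tensors are identified with endomorphisms, and $\Ro$ is the action of the curvature on them, with $\Ro g=\Ric$. A tensor on $\R^m$ is \emph{even} if it is invariant under $y\mapsto-y$, \emph{radial} if it is $\OO(m)$-invariant, and has \emph{zero average} if its average over $\OO(m)$ vanishes. A bar over a function denotes its mean over spheres centered at the origin. For a metric $\rd r^2+a(r)^2g_{S^k}$ the two sectional curvatures are $K_r=-a''/a$ and $K_o=(1-a'^2)/a^2$. Unless stated otherwise, positive constants $c,C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\ttG$ and $m$.

\section{Curvature formulas for associated bundles}\label{sec:curv}
Let $\ttG=\prod_j\ttG_j$ be a finite product of groups $\OO(p_j)$, $\SOO(p_j)$, $\mathrm{U}(p_j)$, $\mathrm{Sp}(p_j)$, and let $\bF_j\in\{\R,\mathbb{C},\mathbb{H}\}$ be the field of the $j$-th factor. For $N\geq2$ put
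$$\St=\prod_j\{Y\in\bF_j^{(N+p_j)\times p_j}\mid Y^*Y=I\},\qquad \cB=\St/\ttG.$$
On each factor a tangent vector is $YA+Y_\perp B$, with $A$ skew-Hermitian and $B\in\bF_j^{N\times p_j}$. The condition $A=0$ defines a connection on $\St\to\cB$, with curvature $\Omega(B_1,B_2)=B_1^*B_2-B_2^*B_1$. The metric $|B|^2$ on the Grassmann manifold is Einstein with constant $\mu_j=(N+p_j+2)\dim_\R\bF_j-4\geq N-1$.

Let $\bV=\bigoplus_j\bF_j^{1\times p_j}$ be the space of rows and $q$ its real dimension. The horizontal space is $\bV^N$, and
$$D:=\dim\cB=Nq.$$
We give $\cB$ the metric $g_\cB$ equal to $\mu_jD|B|^2$ on the $j$-th factor, so that $\Ric_\cB=g_\cB/D$. Let $\cH$ be the space of operators on $\bV$ given by right multiplication by a Hermitian matrix on each summand. We regard them as real symmetric operators, and their traces and determinants are taken over $\R$.

Let $F$ be a $\ttG$-manifold and $\cM=\St\times_\ttG F$. The product $\ttL$ of the full unitary groups of the spaces $\bF_j^{N+p_j}$ acts on $\cM$. The corresponding product $\ttL_0$ for the spaces $\bF_j^N$ fixes one fiber pointwise and acts on $\bV^N$ by left multiplication. This action contains $-I$, and its invariant quadratic forms are those given by elements of $\cH$. Hence an $\ttL$-invariant symmetric $2$-tensor on $\cM$ has no mixed part. It consists of a $\ttG$-invariant tensor on $F$ and an equivariant map $F\to\cH$. In particular, an invariant metric $\sfg$ is a pair $(g,S)$, equal to $g$ on the fibers and to $g_\cB(S\cdot,\cdot)$ on horizontal vectors. Its fibers are totally geodesic, being components of fixed point sets, and its Ricci tensor is again a pair $(\Ric^v,\Ric^h)$.

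For $A$ in the Lie algebra of $\ttG$, let $A^F$ be the induced vector field on $F$. Set
$$U=\frac N2\log\det S,\qquad \cA(g,S)=\frac14\sum_{i,l}|\Omega(e_i,e_l)^F|_g^2,$$
where $e_i$ is a $\sfg$-orthonormal horizontal basis. Since $\Omega$ vanishes on vectors lying in different rows or different factors,
\begin{equation}\label{eq:A}
\cA(g,S)=\sum_j\frac{N}{(\mu_jD)^2}\sum_{\alpha,\beta}c^j_{\alpha\beta}(S^{-1})\,g(A_\alpha^F,A_\beta^F).
\end{equation}
Here $A_\alpha$ is a fixed basis of the Lie algebra, and the $c^j_{\alpha\beta}$ are quadratic forms that do not depend on $N$. Define a symmetric tensor $\cA_g$ and a map $\cA_S:F\to\cH$ by the pointwise variation
$$\delta\cA=\langle\cA_g,\delta g\rangle_g+N\Tr(S^{-1}\cA_SS^{-1}\delta S).$$

\begin{proposition}\label{prop:ricci}
With all derivatives taken on $(F,g)$, and $\Theta=\Tr(S^{-1}\rd S\otimes S^{-1}\rd S)$, the curvatures of $\sfg=(g,S)$ are
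\begin{align}
\Scl_\sfg&=\Scl_g-2\Delta U-|\nabla U|^2-\frac N4\Tr_g\Theta+\frac ND\Tr S^{-1}-\cA,\label{eq:scal}\\
\Ric^v&=\Ric_g-\nabla^2U-\frac N4\Theta+\cA_g,\label{eq:ricv}\\
\Ric^h&=\frac1DI-\frac12\big(\Delta S+\nabla_{\nabla U}S-g^{il}\partial_iS\,S^{-1}\partial_lS\big)+\cA_S.\label{eq:rich}
\end{align}
\end{proposition}
\begin{proof}
Take normal coordinates $x$ on $\cB$, and trivialize $T\cB$ and $\St$ by parallel transport along rays. This transport is induced by transvections in $\ttL$. So if $\theta^i$ is the resulting orthonormal coframe and $y\in F$, then
$$\sfg=S_{il}(y)\theta^i\theta^l+g(\rd y+\vartheta^F,\rd y+\vartheta^F),$$
where $\theta^i=\rd x^i+O(|x|^2)$ and $\vartheta=\frac12\Omega_{il}x^i\rd x^l+O(|x|^3)$. The scalar curvature is the sum of a part linear in the second derivatives of the metric and a part quadratic in the first derivatives. At $x=0$ we sort the terms into three groups.

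The terms without $x$-derivatives give the scalar curvature of $S_{il}(y)\rd x^i\rd x^l+g$, which is the sum of the first four terms of \eqref{eq:scal}. In the terms linear in $\Omega$, the skew indices of $\Omega_{il}$ are contracted with $S^{-1}$ or with $S^{-1}(\partial S)S^{-1}$. These are symmetric, so the terms vanish.

The remaining terms contain no $y$-derivatives, and may be computed as if $S$ were constant. By O'Neill's formula \cite[9.37]{Besse} they add up to $-\cA$ plus the scalar curvature of $S_{il}\theta^i\theta^l$ at $x=0$. Let $E_i$ be the frame dual to $\theta^i$. Its brackets vanish at $x=0$, so this scalar curvature is $-2S^{il}E_i(\dv E_l)$. The divergence does not depend on the constant matrix $S$, and $\dv E_l=-\frac12x^i\Ric_\cB(E_i,E_l)+O(|x|^2)$. We obtain $(N/D)\Tr S^{-1}$, which proves \eqref{eq:scal}.

For a compactly supported invariant variation of $\sfg$, the variation of the total scalar curvature divided by $\operatorname{vol}\cB$ is
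$$\int_F\Big(\Scl_\sfg\,(\delta U+\tfrac12\Tr_g\delta g)-\langle\Ric^v,\delta g\rangle-N\Tr(S^{-1}\Ric^hS^{-1}\delta S)\Big)e^U\rd v_g.$$
We compute it again from \eqref{eq:scal}. By \cite[\S1.1]{Perelman}, the first three terms contribute their sum times $\delta U+\frac12\Tr_g\delta g$, together with $-\langle\Ric_g-\nabla^2U,\delta g\rangle$. The fourth term is a multiple of the energy density of $S$, regarded as a map to the symmetric space of positive operators. Its tension field for the measure $e^U\rd v_g$ is the bracket in \eqref{eq:rich}. The last two terms are algebraic. Comparing the coefficients of $\delta g$ and $\delta S$ gives \eqref{eq:ricv} and \eqref{eq:rich}.
\end{proof}

For $F=\ttG=\SOO(p)$ with the metric $\alpha|A|^2$ and horizontal metric $|B|^2$, we find $\cA=\alpha Np(p-1)/2$, and \eqref{eq:scal} is the scalar curvature formula of \cite[Theorem 3.1]{Nguyen}.

\section{Ricci-flat metrics on associated vector bundles}\label{sec:main}
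From now on $F=\R^m$, with $m=k+1\geq3$, and $\ttG$ acts by a representation $\pi$. Let $|\pi|$ be the operator norm of its differential with respect to the Frobenius norms.

\begin{theorem}\label{thm:main}
For each $\ttG$ as above and each $m\geq3$ there is $N_0$ with the following property. If $\pi:\ttG\to\OO(m)$ is any representation and $N\geq\max(N_0,|\pi|^4)$, then $\cM=\St\times_\ttG\R^m$ carries a complete Ricci-flat metric with Euclidean volume growth and quadratic curvature decay. The metric is invariant under $\ttL$ and under $y\mapsto-y$. As $N\to\infty$, its restriction to a fiber converges to the Bryant soliton in $C^2$ on compact sets.
\end{theorem}

In this section we write down an approximate solution and the equation for the correction. The proof is completed in Section \ref{sec:proof}.

The Bryant soliton (\cite{Bryant}, \cite[Chapter 1, \S4]{Chow}) is a complete metric $g_0=\rd r^2+b(r)^2g_{S^k}$ on $\R^m$ with positive sectional curvatures $K^0_r,K^0_o$ and with $b^2\asymp r$ for $r\geq1$. It has a radial potential $u\geq0$ with
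$$\Ric_0=\nabla^2u,\qquad \Delta_0u+|\nabla u|^2=1,\qquad u(0)=0.$$
Further properties are collected in Lemma \ref{lem:bryant}. Put $\eps=D^{-1/2}$ and
$$t=1+u,\qquad v=1+\frac u{2D},\qquad w=1+\frac uD,\qquad \rho^2=tw,\qquad Q=\frac1{Dw^2}.$$
Then $t\asymp1+r$ and $v\asymp w$, and
\begin{equation}\label{eq:basic}
w\leq t\leq Dw,\qquad \rho\leq t,\qquad Q\leq\rho^{-2},\qquad w/t\leq t^{-1}+\eps^2.
\end{equation}
The approximate solution is the pair $(\hg,w^2I)$, where
$$\hg=\rd r^2+a^2g_{S^k},\qquad a^2=b^2v.$$
Unless indicated otherwise, derivatives, norms and curvatures now refer to $\hg$. Put $\lambda=\log w$, $X=D\nabla\lambda=(u'/w)\partial_r$ and $\zeta=\eps^{-1}\rd\lambda$, so that $|\zeta|^2=u'^2Q$.

We say that a radial tensor is $O_*(f)$ if its $j$-th derivatives are bounded by $C_jft^{-j}$ for every $j\geq0$, uniformly in $D$. For $r\geq1$ we mean the $r$-derivatives of its components in an orthonormal frame parallel along rays. For $r\leq1$ we mean Cartesian derivatives.

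\begin{lemma}\label{lem:approx}
For large $D$ we have $a\leq C\rho$, and $a\asymp\rho$ for $r\geq1$. Moreover $Qa^2\leq k$, and
\begin{gather}
K_r=K_r^0/v+O_*(\eps^2\rho^{-2}),\qquad K_o=K_o^0/v+O_*(\eps^2\rho^{-2}),\qquad K_o\asymp\rho^{-2},\label{eq:K}\\
E_1:=\Ric_{\hg}-\nabla X-\zeta\otimes\zeta=O_*(\eps\rho^{-2}),\label{eq:E1}\\
E_2:=Q-\Delta\lambda-X\lambda=O_*(\eps^2\rho^{-2}).\label{eq:E2}
\end{gather}
\end{lemma}
\begin{proof}
The bounds on $a$ are clear. By Lemma \ref{lem:bryant}, $b^2=2(k-1)u+O(t^{1/2})$. Since $2uv/D=w^2-1$ and $t^{1/2}/(Dw)\leq\eps$, we get $Qa^2=(k-1)(1-w^{-2})+O(\eps)$.

For $r\leq1$ the tensor $\hg-g_0$ is $O(\eps^2)$ with all derivatives, which gives \eqref{eq:K} and \eqref{eq:E1} there. For $r\geq1$ write $a'/a=b'/b+\ell$, where $\ell=u'/(4Dv)=O_*(1/(Dw))$. Then
\begin{align*}
K_r-K_r^0/v&=K_r^0(1-1/v)-2\ell b'/b-\ell'-\ell^2,\\
K_o-K_o^0/v&=-(b'/b)^2(1-1/v)-2\ell b'/b-\ell^2.
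\end{align*}
We have $b'/b=O_*(t^{-1})$, $K_r^0=O_*(t^{-2})$ and $1-1/v=O_*(t/(Dw))$. So every term is $O_*(1/(Dtw))$, and \eqref{eq:K} follows.

Next, $\nabla X+\zeta\otimes\zeta=\nabla^2u/w$ has the eigenvalues $u''/w$ and $u'a'/(aw)$. By \eqref{eq:K}, those of $\Ric_{\hg}$ are $u''/v$ and $u'b'/(bv)$ up to $O_*(\eps^2\rho^{-2})$. The two differences are
$$\frac{uu''}{2Dvw}\qquad\text{and}\qquad\frac{u'}{4Dvw}\Big(\frac{2ub'}b-u'\Big).$$
The last bracket is $O_*(t^{-1/2})$ by Lemma \ref{lem:bryant}, which proves \eqref{eq:E1}. Finally, $\Delta u=1-u'^2+k\ell u'$ gives
$$E_2=\frac QD\Big(u'^2-u(1-u'^2)-\frac{kwu'^2}{4v}\Big),$$
and this bracket is $O_*(1)$.
\end{proof}

We look for a solution of the form
$$g=\hg+h,\qquad S=w^2T,\qquad T=I+\eps\sigma,$$
where $h$ is even and $\ttG$-invariant, and $\sigma:\R^m\to\cH$ is even and equivariant. Let $V^l=g^{ij}(\Gamma(g)-\Gamma(\hg))^l_{ij}$ be the DeTurck vector field, and put
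\begin{equation}\label{eq:W}
W=\nabla^gU-X-V.
\end{equation}
This field is $\ttG$-invariant, so it defines a vertical field on $\cM$, and $\cL_W\sfg$ is the pair $(\cL_Wg,WS)$. We will solve
\begin{equation}\label{eq:gauged}
\Ric_\sfg+\tfrac12\cL_W\sfg=0.
\end{equation}
Multiply the vertical part by $-2$ and the horizontal part by $-2\eps^{-1}w^{-2}$. By Proposition \ref{prop:ricci}, the equation becomes $\Phi_1=\Phi_2=0$, where
\begin{align*}
\Phi_1&=-2\Ric_g+\cL_Vg+\cL_Xg+\tfrac N2\Theta-2\cA_g,\\
\Phi_2&=\eps^{-1}w^{-2}\big(g^{ij}(\nabla_i\nabla_jS-\partial_iS\,S^{-1}\partial_jS)+XS-\tfrac2DI-2\cA_S\big).
\end{align*}
By DeTurck's computation \cite{DeTurck},
$$-2\Ric_g+\cL_Vg=-2\Ric_{\hg}+\Delta h+2\Ro h-\Ric_{\hg}h-h\Ric_{\hg}+\mathcal{Q}(h).$$
Here $\mathcal{Q}(h)$ is a sum of contractions of $h\otimes\nabla^2h$, $\nabla h\otimes\nabla h$ and $\mathrm{Rm}\otimes h\otimes h$, with coefficients smooth in $h$. Substitute $S^{-1}\rd S=\eps(2\zeta I+T^{-1}\rd\sigma)$ and $\nabla^2\lambda=\eps^2\nabla X$. With $\bx=(h,\sigma)$ we get $(\Phi_1,\Phi_2)=L\bx+\cN(\bx)$, where
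\begin{equation}\label{eq:L}
\begin{gathered}
L\bx=\big(L_1h+\tfrac1q(\zeta\otimes\rd\Tr\sigma+\rd\Tr\sigma\otimes\zeta),\ L_2\sigma\big),\\
L_1h=\Delta h+\nabla_Xh+2\Ro h-(\zeta\otimes\zeta)h-h(\zeta\otimes\zeta),\\
L_2\sigma=\Delta\sigma+X\sigma+2Q\sigma,
\end{gathered}
\end{equation}
and, with $\eta=\Tr((T^{-1}-I)\rd\sigma)$,
\begin{equation}\label{eq:N}
\begin{aligned}
\cN_1={}&-2E_1-E_1h-hE_1-2\cA_g+\mathcal{Q}(h)\\
&+\tfrac1q(\zeta\otimes\eta+\eta\otimes\zeta)+\tfrac1{2q}\Tr(T^{-1}\rd\sigma\otimes T^{-1}\rd\sigma),\\
\cN_2={}&-2\eps^{-1}(E_2T+w^{-2}\cA_S)-\eps g^{ij}\partial_i\sigma\,T^{-1}\partial_j\sigma\\
&+(g^{ij}-\hg^{ij})\big(\nabla_i\nabla_j\sigma+2\eps(\nabla X)_{ij}T\big).
\end{aligned}
\end{equation}
Note that $L$ does not depend on $\pi$, and that $X$ itself does not occur in $\cN$.

\section{The linearized operator}\label{sec:linear}
The natural length scale is $\rho$. Since $\rho|X|$ becomes as large as $\sqrt D$, elliptic estimates at this scale are not uniform. We therefore treat $X$ as a time derivative. Let $\varphi_\tau$ be its flow. For $y\in\R^m$ and a small fixed $\kappa$, define
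$$\Psi_y(z,\tau)=\varphi_{-\rho(y)^2\tau}\big(\exp_y(\rho(y)z)\big),\qquad z\in T_y\R^m,\quad|z|<\kappa,\quad|\tau|<\kappa^2.$$
The functions $\log t$ and $\log w$ have gradient $O(\rho^{-1})$ and $X$-derivative $O(\rho^{-2})$. Hence $t$, $w$ and $\rho$ vary by bounded factors on the image of $\Psi_y$. By Lemma \ref{lem:approx}, the curvature and $\nabla X$ are $O_*(\rho^{-2})$, and the injectivity radius of the warped product $\hg$ is at least $c\rho$. The metrics $g_y=\rho(y)^{-2}\Psi_y(\cdot,\tau)^*\hg$ satisfy $\partial_\tau g_y=-2\Psi_y^*\nabla X$. They are therefore uniformly equivalent to the Euclidean metric, and all their $z$-derivatives are bounded and Lipschitz in $\tau$, uniformly in $y$ and $D$.

For a tensor $\bx$, let $\bx_y(z,\tau)$ be its pullback, rescaled so that pointwise norms are preserved. A tensor that is $O_*(f)$, with $f$ a product of powers of $t,w,D$, pulls back to one with Lipschitz norm $O(f(y))$ in $(z,\tau)$. The operator $\rho(y)^2\cL_X$ becomes $-\partial_\tau$, and $\cL_X-\nabla_X$ is algebraic in $\nabla X$. Thus $\rho(y)^2L_1$ and $\rho(y)^2L_2$ become uniformly parabolic operators, with scalar principal part and uniformly Lipschitz coefficients.

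Fix $\gamma\in(0,\frac14)$, to be chosen in Lemma \ref{lem:nonradial}, and put
$$\varpi=(Dw/t)^\gamma,\qquad\text{so that}\quad1\leq\varpi\leq D^\gamma.$$
Let $C^{1/2}$ and $C^{2+1/2}$ be the parabolic H\"older norms on the cylinder above. Define
$$\|\bx\|_\cX=\sup_y\varpi(y)^{-1}\|\bx_y\|_{C^{2+1/2}},\qquad\|e\|_\cY=\sup_y\varpi(y)^{-1}\rho(y)^2\|e_y\|_{C^{1/2}}.$$
Let $\cX$ and $\cY$ be the corresponding Banach spaces of even, $\ttG$-equivariant pairs. Overlapping charts differ by a change of $z$ with bounded derivatives and an affine change of $\tau$, so replacing $\kappa$ by $\kappa/2$ gives equivalent norms. The interior parabolic Schauder estimate \cite{LSU} bounds the $C^{2+1/2}$ norm on the smaller cylinder by the $C^{1/2}$ norm of the right-hand side and the $L^2$ norm of the solution on the larger one. Since $a\leq C\rho$, that $L^2$ norm is controlled by spherical means. For $i=1,2$ and a locally $C^{2,1/2}$ section $f$ we obtain
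\begin{equation}\label{eq:schauder}
\|f\|_\cX\leq C\Big(\|L_if\|_\cY+\sup\varpi^{-1}\big(\overline{|f|^2}\big)^{1/2}\Big).
\end{equation}
Both operators commute with $\OO(m)$. We treat data with zero average and radial data separately.

\begin{lemma}\label{lem:nonradial}
Let $\gamma$ be small and $D$ large, and let $i\in\{1,2\}$. If $e$ is even with zero average and $\|e\|_\cY<\infty$, then $L_if=e$ has a unique even solution with zero average and $\|f\|_\cX<\infty$. It satisfies $\|f\|_\cX\leq C\|e\|_\cY$.
\end{lemma}
\begin{proof}
Let $f$ be an even solution with zero average, and put $n=\overline{|f|^2}$. For $i=1$,
$$\tfrac12(\Delta+X)|f|^2=\langle e,f\rangle+|\nabla f|^2-2\langle\Ro f,f\rangle+2|f\zeta|^2.$$
By \eqref{eq:K} and Lemma \ref{lem:bryant}, the distance from $K_r$ to $[0,K_o]$ is $O(\eps^2\rho^{-2})$. Lemma \ref{lem:angular} now gives
\begin{equation}\label{eq:sub}
\tfrac12\rho^2(\Delta+X)n\geq cn-\|e\|_\cY\,\varpi\sqrt n.
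\end{equation}
The same holds for $i=2$. Indeed, an even function with mean zero on $S^k$ involves only eigenvalues at least $2(k+1)$, while $2Qa^2\leq2k$. The function $n$ is $C^2$ on $\R^m$, so \eqref{eq:sub} also holds at the origin.

Both $\psi=\varpi^2$ and $\psi=\varpi^2t^\gamma$ satisfy $\rho^2(\Delta+X)\psi\leq C\gamma\psi$. Fix $\gamma$ with $C\gamma\leq c$. At an interior maximum of $n/\psi$, inequality \eqref{eq:sub} then gives $\sqrt n\leq C\varpi\|e\|_\cY$.

Take first $\psi=\varpi^2$, on a ball centered at the origin with zero boundary values. We get uniqueness for the Dirichlet problem among even fields with zero average, hence existence by the Fredholm alternative, with a bound independent of the ball. Let the radius tend to infinity and apply \eqref{eq:schauder} to a limit. For uniqueness on $\R^m$ take $e=0$ and $\psi=\varpi^2t^\gamma$, for which $n/\psi$ tends to zero at infinity.
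\end{proof}

For radial data we first work with supremum norms. Solutions with continuous right-hand side are understood in the Sobolev sense, with second derivatives locally integrable to every power. For a positive radial function $\phi$ put
$$L_\phi=\Delta+X-\frac{(\Delta+X)\phi}{\phi}.$$

\begin{lemma}\label{lem:ode}
Let $\phi$ be one of $w^2$, $w^{-2}$, $(tv)^{-1}$, and let $D$ be large. For continuous radial functions $e$ with $|e|\leq\varpi\rho^{-2}$, there are radial solutions of $L_\phi f=e$, depending linearly on $e$, with $|f|+t|f'|\leq C\varpi$.
\end{lemma}
\begin{proof}
With $J=a^kw^D$ we have $L_\phi f=(J\phi)^{-1}(J\phi^2(f/\phi)')'$, so we set
$$(f/\phi)'=\frac1{J\phi^2}\int_0^rJ\phi\,e\,\rd r.$$
Put $G=J\phi\varpi/t$, so that the integrand is at most $G/w$ in absolute value. We have $G'/G\geq u'/w-C/t$. By \eqref{eq:basic} this is at least $1/(2w)$ beyond a fixed radius. Inside that radius $G\asymp D^\gamma a^k$, and $a$ is increasing. Hence the integral is $O(G)$, and $|(f/\phi)'|\leq C\varpi/(t\phi)$.

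It remains to choose where $f/\phi$ vanishes. For $\phi=w^2$ the logarithmic derivative of $\varpi/\phi$ is at most $-\gamma u'/t$, and we integrate from infinity. For $\phi=(tv)^{-1}$ it is at least $(1-\gamma)u'/t$, and we integrate from the origin. For $\phi=w^{-2}$ we have $\varpi/\phi\asymp(D/t)^\gamma$ when $u\leq D$, and $\varpi/\phi\asymp(t/D)^2$ when $u\geq D$. We then integrate from the radius where $u=D$. In each case $|f/\phi|\leq C\varpi/\phi$.
\end{proof}

\begin{lemma}\label{lem:core}
Let $L_0=\Delta+\nabla_{\nabla u}+2\Ro$, computed on the Bryant soliton. For continuous radial symmetric tensors $e$ supported in $\{r\leq R\}$, there are radial solutions of $L_0h=e$, depending linearly on $e$, with $|h|+|\nabla h|\leq C_R\exp(-u/2)\sup|e|$.
\end{lemma}
\begin{proof}
The soliton equation gives the standard identity $L_0\Ric_0=0$. By Lemma \ref{lem:bryant}, and since $\nabla\Ric_0$ vanishes at the origin, $\pm2\nabla_{\partial_r}\Ric_0\leq C_1(u'/t)\Ric_0$ for some $C_1$. Put $M=b^kt^{-C_1}\exp u$ and
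$$f(r)=\int_r^\infty\frac1{M(s)}\Big(\int_0^sM\exp(-2u)\Big)\rd s.$$
Then $f>0$, $f'\leq0$ and $f=O(\exp(-u/2))$, and
$$L_0(f\Ric_0)\leq\big(f''+f'M'/M\big)\Ric_0=-\exp(-2u)\Ric_0<0.$$
This yields a comparison principle: if $L_0h\leq0$ on a ball and $h\geq0$ on its boundary, then $h\geq0$. Otherwise, for some $s>0$ the tensor $\tilde h=h+sf\Ric_0$ is nonnegative and has a null vector $\xi$ at an interior point. There $(\Delta\tilde h)(\xi,\xi)\geq0$ and $(\nabla\tilde h)(\xi,\xi)=0$. Also $(\Ro\tilde h)(\xi,\xi)\geq0$, because the sectional curvature is positive. This contradicts $L_0\tilde h<0$.

For smooth $e$, the Dirichlet problem on $\{r\leq R_1\}$ is thus uniquely solvable, and the solution satisfies $\pm h\leq C_R\sup|e|\,f\Ric_0$. By the same principle, the solutions for two radii $R_1<R_2$ differ by at most $C_R\sup|e|\,f(R_1)\Ric_0$, so they converge. The gradient bound and the extension to continuous $e$ follow from elliptic estimates on unit balls.
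\end{proof}

\begin{proposition}\label{prop:inverse}
For large $D$, the operator $L:\cX\to\cY$ has a right inverse whose norm is bounded independently of $D$.
\end{proposition}
\begin{proof}
The operator $L$ is triangular, and its off-diagonal part is bounded because $\zeta=O_*(\rho^{-1})$. So it suffices to find bounded right inverses of $L_1$ and of the scalar operator $L_2$ on even data, commuting with $\OO(m)$. These preserve $\ttG$-equivariance. Lemma \ref{lem:nonradial} deals with zero average. By \eqref{eq:schauder} and elliptic regularity, it remains to solve $L_if=e$ linearly for continuous radial $e$, with $|f|\leq C\varpi$ when $|e|\leq\varpi\rho^{-2}$. By a Neumann series it is enough to achieve $|L_if-e|\leq\frac12\varpi\rho^{-2}$.

By \eqref{eq:E2}, $L_{w^{\pm2}}=\Delta+X\mp2Q+O(\eps^2\rho^{-2})$. Hence Lemma \ref{lem:ode} with $\phi=w^{-2}$ settles $L_2$.

Now let $h$ be radial, with eigenvalue $\omega$ along the spheres and $\nu$ along $\partial_r$. The corresponding eigenvalues of $L_1h$ are
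\begin{equation}\label{eq:radial}
\begin{aligned}
&(\Delta+X)\omega+2(k-1)K_o\omega+2K_r\nu+2(a'/a)^2(\nu-\omega),\\
&(\Delta+X)\nu-2u'^2Q\nu+2kK_r\omega+2k(a'/a)^2(\omega-\nu).
\end{aligned}
\end{equation}
Put $\epsilon_1=(t^{-1/2}+\eps)\rho^{-2}$, and let $r\geq1$. By \eqref{eq:basic}, $t^{-2}=O(\epsilon_1)$. Hence $(a'/a)^2$, $K_r$ and $(1-u'^2)Q$ are $O(\epsilon_1)$. For $\phi=(tv)^{-1}$ we have $\Delta\phi/\phi=O(t^{-2})$, and by Lemma \ref{lem:bryant}
$$-\frac{X\phi}\phi=\frac{u'^2(w+\eps^2/2)}{tvw}=\frac1{tv}+O(\epsilon_1)=2(k-1)K_o+O(\epsilon_1).$$
So \eqref{eq:radial} equals $(L_\phi\omega,L_{w^2}\nu)$ up to terms of order zero with coefficients $O(\epsilon_1)$.

Solve these two scalar equations by Lemma \ref{lem:ode}. Multiply the result by a fixed cutoff, equal to $0$ for $r\leq1$ and to $1$ for $r\geq2$. This gives $h_1$ with $|h_1|\leq C\varpi$ and
$$|e-L_1h_1|\leq C(t^{-1/2}+\eps)\varpi\rho^{-2}.$$
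Choose $R$ large, independently of $D$. With a second cutoff write $e-L_1h_1=e'+e''$, where $|e'|\leq\frac14\varpi\rho^{-2}$, while $e''$ is supported in $\{r\leq R\}$ and $|e''|\leq CD^\gamma$.

Regard radial tensors as endomorphisms, and let $h_2$ solve $L_0h_2=e''$ as in Lemma \ref{lem:core}. Since $\varpi\geq D^\gamma t^{-\gamma}$, we have $|h_2|\leq C\varpi$. The operator $L_0$ is given by \eqref{eq:radial} with $D=\infty$. By Lemma \ref{lem:approx} and its proof, $L_1-L_0$ acts on radial tensors as a first-order operator with coefficients $O(t/D)$. Therefore
$$|(L_1-L_0)h_2|\leq CD^{\gamma-1}t\exp(-u/2)\leq CD^{-1}\varpi\rho^{-2}.$$
For large $D$, the tensor $h_1+h_2$ is the required approximate solution.
\end{proof}

\section{Existence, holonomy and isometries}\label{sec:proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
The representation enters \eqref{eq:N} only through $\cA_g$ and $\cA_S$. The fields $A_\alpha^F$ are rotations of $\R^m$. They are even, they commute with $X$, and they satisfy $\rho^{-1}|A_\alpha^F|+|\nabla A_\alpha^F|\leq C|\pi|$. By \eqref{eq:A}, for small $\bx$ the size of $\cA_g$ and of $Nw^{-2}\cA_S$ is at most
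$$C\frac{|\pi|^2\rho^2}{ND^2w^4}=C\frac{|\pi|^2}NQ^2\rho^2\leq C\eps\rho^{-2},$$
where we used $|\pi|^4\leq N$. The same bound holds for their derivatives in $\bx$, and for the Lipschitz norms of these in the charts $\Psi_y$.

Combine this with Lemma \ref{lem:approx}. In each chart, $\rho(y)^2\cN$ is a sum of terms $\eps c(z,\tau,\bx)$, and of terms $c(z,\tau,\bx)$ multiplied by one of $\bx\,\partial_z^2\bx$, $\partial_z\bx\,\partial_z\bx$, $\bx\,\partial_z\bx$, $\bx\,\bx$. The coefficients $c$ are smooth in $\bx$ near zero. They and their $\bx$-derivatives are uniformly bounded and Lipschitz in $(z,\tau)$. Also, $\cN$ preserves evenness and equivariance. As $1\leq\varpi\leq D^\gamma$, we get $\|\cN(0)\|_\cY\leq C\eps$ and
$$\|\cN(\bx)-\cN(\bx')\|_\cY\leq C\big(\eps+D^\gamma\|\bx\|_\cX+D^\gamma\|\bx'\|_\cX\big)\|\bx-\bx'\|_\cX,$$
as long as $D^\gamma\|\bx\|_\cX$ and $D^\gamma\|\bx'\|_\cX$ are small.

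Let $P$ be the right inverse from Proposition \ref{prop:inverse}. Since $\eps D^\gamma\to0$, for large $N$ the map $e\mapsto-\cN(Pe)$ is a contraction of a ball of radius $C\eps$ in $\cY$. Its fixed point gives $\bx=Pe$ with $L\bx+\cN(\bx)=0$ and
\begin{equation}\label{eq:small}
|\bx|+\rho|\nabla\bx|+\rho^2|\nabla^2\bx|\leq CD^{\gamma-1/2}.
\end{equation}
Thus $g$ and $S$ are positive, and they are smooth by elliptic regularity. The metric $\sfg=(g,S)$ solves \eqref{eq:gauged}, has the stated symmetries, and its fibers converge to the Bryant soliton.

Now fix $N$, and allow constants to depend on it. At infinity $a\asymp w\asymp\rho\asymp r$. Hence $\sfg$ is complete, and $r$ is comparable to the distance from the zero section. The volume of $\{r\leq s\}$ is comparable to $\int_0^sa^kw^D\rd r\asymp s^{D+m}$. By \eqref{eq:small}, the metrics $s^{-2}\sfg$ on $\{s\leq r\leq2s\}$, pulled back by dilation to $\{1\leq r\leq2\}$, are uniformly positive and bounded in $C^2$. So the curvature is $O(r^{-2})$.

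It remains to show $W=0$, for which we follow \cite{FLW}. Each term of \eqref{eq:W} is $O(1/r)$. The contracted Bianchi identity applied to \eqref{eq:gauged} gives $\Delta_\sfg W+\Ric_\sfg W=0$. Using \eqref{eq:gauged} once more,
$$\Delta_\sfg|W|^2-W(|W|^2)=2|\nabla W|^2\geq0,$$
with all quantities computed for $\sfg$. As $|W|$ tends to zero at infinity, the maximum principle gives $W=0$. Therefore $\Ric_\sfg=0$.
\end{proof}

Let $\ttG^0$ denote the identity component of $\ttG$.

\begin{corollary}\label{cor:hol}
After enlarging $N_0$, the metrics of Theorem \ref{thm:main} have the following properties.
\begin{enumerate}
\item The restricted holonomy group is $\SOO(D+m)$.
\item The zero section is totally geodesic, and strictly stable as a minimal submanifold.
\item The cohomogeneity of the full isometry group is at least that of the normalizer of $\pi(\ttG^0)$ in $\OO(m)$, acting on $\R^m$. If $\ttG^0$ acts irreducibly, it is at least $m-\dim\ttG-3$.
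\end{enumerate}
\end{corollary}
\begin{proof}
The Bryant soliton has constant positive sectional curvature at the origin. So for large $N$ the fiber metric $g$ has positive definite curvature operator there. The fibers are totally geodesic, hence $\sfg$ is not flat.

(1) The fundamental group is finite, so the universal cover also has Euclidean volume growth and decaying curvature. If it were a Riemannian product, both factors would be noncompact by the volume growth, and then flat by the curvature decay. It is therefore irreducible. It is not symmetric, being Ricci-flat and not flat. In dimension greater than $8$, Berger's theorem \cite[Chapter 10]{Besse} leaves the full rotation group and the groups $\mathrm{SU}$ and $\mathrm{Sp}$.

In the last two cases there is a parallel complex structure, and the space of parallel $2$-forms has dimension at most $3$. For large $N$ the semisimple part of the Lie algebra of $\ttL_0$ acts trivially on that space. Along the fiber fixed by $\ttL_0$, the vectors annihilated by this algebra are exactly the vertical ones. So the fiber is a complex submanifold, and $g$ is K\"ahler. But in dimension $m\geq3$ a K\"ahler curvature operator has a kernel.

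(2) The zero section is the fixed set of the isometry $y\mapsto-y$. Let $\xi$ be a normal field and $e_i$ an orthonormal tangent frame. Since $\Ric_\sfg=0$ and the fibers are totally geodesic, $\sum_i\langle R(\xi,e_i)e_i,\xi\rangle=-\Ric_g(\xi,\xi)$. The second variation of volume is thus $\int(|\nabla^\perp\xi|^2+\Ric_g(\xi,\xi))$, which is positive for $\xi\neq0$.

(3) The normal part of a Killing field is a Jacobi field, so it vanishes by (2). Hence the identity component of the isometry group preserves the zero section, on which it is transitive. The normal connection is $\ttL$-invariant. Its difference from the connection induced by $\St$ is invariant under $-I\in\ttL_0$, so it is zero. The values of $\Omega$ span the Lie algebra of $\ttG$, so the restricted normal holonomy group is $\pi(\ttG^0)$. The slice representation normalizes this group, which proves the first claim. In the irreducible case the centralizer has dimension at most $3$ by Schur's lemma, so the normalizer has dimension at most $\dim\ttG+3$.
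\end{proof}

For example, the irreducible representations of $\mathrm{Sp}(1)$ give Ricci-flat vector bundles over quaternionic projective spaces with generic holonomy and unbounded cohomogeneity.

\begin{remark}\label{rem:cone}
A complete Ricci-flat manifold with Euclidean volume growth and quadratic curvature decay has a unique tangent cone at infinity \cite{CC,CM}. It is the cone over a closed positive Einstein manifold $\Sigma$, and the end of the manifold is diffeomorphic to $\Sigma\times\R$. In our case $\Sigma$ is thus $h$-cobordant to the unit sphere bundle of $\cM$. Since $\Sigma$ is connected with finite fundamental group, neither $\cB\times\R$ nor $\cB\times\R^2$ carries such a metric. So the theorem fails for the trivial representation when $m\leq2$.
\end{remark}

\section{Discussion}
The small Einstein parameter of the Stiefel manifold reflects the fact that the universal connection has little effect on the Ricci tensor in high dimension. We have used this to make every associated vector bundle of rank at least three Ricci-flat, over all sufficiently large Grassmann manifolds. The representation enters the proof only through the size of the term $\cA$. We have not estimated $N_0$, and we do not expect the condition $|\pi|^4\leq N$ to be sharp, since $\cA$ becomes comparable to the other terms only when $|\pi|^2$ is of order $N$. It would be interesting to know whether existence fails at that order, and which bundles over a fixed Grassmann manifold carry such metrics.

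\appendix
\section{A few estimates for rotationally symmetric metrics}
The facts in the first lemma are known, see \cite{Bryant,Chow}. We derive them in the form we need from the properties recalled in Section \ref{sec:main}.

\begin{lemma}\label{lem:bryant}
On the Bryant soliton, $0<K^0_r\leq K^0_o$, $K_o^0\asymp t^{-1}$ and $K^0_r\asymp t^{-2}$. For $r\geq1$,
$$u'=1+O_*(t^{-1}),\qquad bb'=k-1+O_*(t^{-1}),\qquad b^2=2(k-1)u+O_*(t^{1/2}).$$
In particular $K_o^0=O_*(t^{-1})$ and $K_r^0=O_*(t^{-2})$.
\end{lemma}
\begin{proof}
The scalar curvature $2kK_r^0+k(k-1)K_o^0=1-u'^2$ is decreasing, since $u''=kK_r^0>0$. As $(K_o^0)'=2(b'/b)(K_r^0-K_o^0)$, its derivative equals $2kb^{-k-1}(b^{k+1}(K_r^0-K_o^0))'$. Hence $K_r^0\leq K_o^0$. Concavity of $b$ gives $0\leq b'\leq b/r$. So $\beta=bb'$ is bounded, $K_o^0\asymp(1+r)^{-1}$, $u'\to1$ and $t\asymp1+r$.

With $s=b^{-2}$, the soliton equations read
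$$u''=1-u'^2-ku'\beta s,\qquad\beta'=k-1-u'\beta-(k-2)\beta^2s,\qquad s'=-2\beta s^2.$$
The second one shows $\beta\to k-1$. Thus $\xi=(u'-1,\beta-k+1)$ tends to zero and solves $\xi'=\mathcal{F}(\xi,s)$. Here $\mathcal{F}$ is a polynomial, $\mathcal{F}(0,0)=0$, and $\partial_\xi\mathcal{F}(0,0)$ has eigenvalues $-2$ and $-1$. Since $s=O(r^{-1})$, we get $\xi=O(r^{-1})$.

Suppose $\xi^{(i)}=O(r^{-1-i})$ for $i<j$. Then $s^{(i)}=O(r^{-1-i})$ for $i\leq j$, and
$$(\xi^{(j)})'=\partial_\xi\mathcal{F}(\xi,s)\,\xi^{(j)}+O(r^{-1-j}).$$
Hence $\xi^{(j)}=O(r^{-1-j})$, which proves the first two expansions. The third follows because $b^2-2(k-1)u$ has derivative $O_*(t^{-1})$. Finally $K_r^0=\beta^2s^2-\beta's\asymp t^{-2}$.
\end{proof}

\begin{lemma}\label{lem:angular}
Consider a metric $\rd r^2+a^2g_{S^k}$ with $k\geq2$, at a radius where $K_o>0$. Let $e_i$ be an orthonormal frame tangent to the sphere. If the symmetric tensor $h$ is even with zero average, then
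$$\overline{\textstyle\sum_i|\nabla_{e_i}h|^2-2\langle\Ro h,h\rangle}\ \geq\ \big(cK_o-C\operatorname{dist}(K_r,[0,K_o])\big)\,\overline{|h|^2},$$
where $c,C>0$ depend only on $k$.
\end{lemma}
\begin{proof}
In orthonormal frames, write the tangential part of $h$ as $\omega I+H$ with $H$ traceless, and put $\beta=h(\partial_r,\cdot)|_{TS^k}$ and $\nu=h(\partial_r,\partial_r)$. We regard these as tensors on the unit sphere, with connection $\nabla$, Laplacian $\Delta$ and normalized $L^2$ norm $\|\cdot\|$. Put $\theta=a'$ and $K=a^2K_o=1-\theta^2$, and let $E$ be the mean of $a^2\sum_i|\nabla_{e_i}h|^2$. The tangential part of $a\nabla_{e_i}h$ has trace $k\nabla_i\omega+2\theta\beta_i$, and the mixed part is $\nabla_i\beta_j+\theta(\nu-\omega)\delta_{ij}-\theta H_{ij}$. With $\xi=\nabla\omega+2\theta\beta/k$ this gives
\begin{equation}\label{eq:energy}
E\geq k\|\xi\|^2+2\|\nabla\beta+\theta(\nu-\omega)I-\theta H\|^2.
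\end{equation}
The functions $\omega$ and $\nu$ are even with mean zero, so they involve only eigenvalues of $-\Delta$ that are at least $2(k+1)$. In particular
\begin{equation}\label{eq:trace}
E\geq\frac{\|\nabla\Tr h\|^2}{k+1}\geq2\|\Tr h\|^2.
\end{equation}
The curvature term is
$$\langle\Ro h,h\rangle=K_o\big(k(k-1)\omega^2-|H|^2\big)+2K_r\big(k\omega\nu-|\beta|^2\big).$$
It is affine in $K_r$, so it suffices to treat $K_r=K_o$ and $K_r=0$. We multiply the desired inequality by $a^2$.

If $K_r=K_o$, the left side is $E-2K\|\Tr h\|^2+2K\|h\|^2$. This is at least $2K\|h\|^2$ by \eqref{eq:trace}.

If $K_r=0$, the left side is $G-2Kk(k-1)\|\omega\|^2$, where $G=E+2K\|H\|^2$. Let $Z$ be the traceless symmetric part of $\nabla\beta$. From \eqref{eq:energy} and the identity $|Z-\theta H|^2+K|H|^2=|H-\theta Z|^2+K|Z|^2$, we get
$$G\geq k\|\xi\|^2+2K\|Z\|^2.$$
Put $\psi=(-\Delta)^{-1}\omega$ and $\chi=\frac k{k-1}(-\Delta-k)^{-1}\psi$, and let $Y$ be the traceless Hessian of $\chi$. Then $\dv Y=\frac{k-1}k\nabla(\Delta\chi+k\chi)=-\nabla\psi$, and
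$$\|\nabla\psi\|^2\leq\frac{\|\omega\|^2}{2(k+1)},\qquad\|Y\|^2=\langle\nabla\chi,\nabla\psi\rangle\leq\frac{k\|\omega\|^2}{2(k-1)(k+1)(k+2)}.$$
Integration by parts gives $\|\omega\|^2=\langle\xi,\nabla\psi\rangle-\frac{2\theta}k\langle Z,Y\rangle$. By the Cauchy--Schwarz inequality and $K+\theta^2=1$,
$$2Kk(k-1)\|\omega\|^2\leq\Big(K\frac{k-1}{k+1}+\theta^2\frac2{(k+1)(k+2)}\Big)G\leq\frac{k-1}{k+1}G.$$
So the left side is at least $2G/(k+1)$.

Finally, we have seen that $G$ controls $K\|H\|^2$ and $K\|\omega\|^2$. It then controls $K\|\nu\|^2$ by \eqref{eq:trace}, and $K\|\nabla\beta\|^2$ by \eqref{eq:energy}. As $S^k$ has no nonzero parallel $1$-form, $\|\beta\|\leq C\|\nabla\beta\|$. Hence $G\geq cK\|h\|^2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Besse} A. L. Besse, \emph{Einstein manifolds}, Springer, 1987.
\bibitem{Bohm98} C. B\"ohm, \emph{Inhomogeneous Einstein metrics on low-dimensional spheres and other low-dimensional spaces}, Invent. Math. \textbf{134} (1998), 145--176.
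\bibitem{Bohm99} C. B\"ohm, \emph{Non-compact cohomogeneity one Einstein manifolds}, Bull. Soc. Math. France \textbf{127} (1999), 135--177.
\bibitem{Brendle} S. Brendle, \emph{Rotational symmetry of Ricci solitons in higher dimensions}, J. Differential Geom. \textbf{97} (2014), 191--214.
\bibitem{Bryant} R. L. Bryant, \emph{Ricci flow solitons in dimension three with $\SOO(3)$-symmetries}, preprint, 2005.
\bibitem{BS} R. L. Bryant and S. M. Salamon, \emph{On the construction of some complete metrics with exceptional holonomy}, Duke Math. J. \textbf{58} (1989), 829--850.
\bibitem{Calabi} E. Calabi, \emph{M\'etriques k\"ahl\'eriennes et fibr\'es holomorphes}, Ann. Sci. \'Ecole Norm. Sup. \textbf{12} (1979), 269--294.
\bibitem{Case} J. S. Case, \emph{Smooth metric measure spaces and quasi-Einstein metrics}, Internat. J. Math. \textbf{23} (2012).
\bibitem{CC} J. Cheeger and T. H. Colding, \emph{Lower bounds on Ricci curvature and the almost rigidity of warped products}, Ann. of Math. \textbf{144} (1996), 189--237.
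\bibitem{Chi} H. Chi, \emph{Invariant Ricci-flat metrics of cohomogeneity one with Wallach spaces as principal orbits}, arXiv:1903.01643.
\bibitem{Chow} B. Chow et al., \emph{The Ricci flow: techniques and applications. Part I}, Amer. Math. Soc., 2007.
\bibitem{Cifarelli} C. Cifarelli, \emph{Explicit complete Ricci-flat metrics and K\"ahler-Ricci solitons on direct sum bundles}, arXiv:2410.23645.
\bibitem{CM} T. H. Colding and W. P. Minicozzi II, \emph{On uniqueness of tangent cones for Einstein manifolds}, Invent. Math. \textbf{196} (2014), 515--588.
\bibitem{CH} R. J. Conlon and H.-J. Hein, \emph{Asymptotically conical Calabi-Yau manifolds, I}, Duke Math. J. \textbf{162} (2013), 2855--2902.
\bibitem{DeTurck} D. M. DeTurck, \emph{Deforming metrics in the direction of their Ricci tensors}, J. Differential Geom. \textbf{18} (1983), 157--162.
\bibitem{FLW} P. Figueras, J. Lucietti, and T. Wiseman, \emph{Ricci solitons, Ricci flow and strongly coupled CFT in the Schwarzschild Unruh or Boulware vacua}, Classical Quantum Gravity \textbf{28} (2011), 215018.
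\bibitem{GPP} G. W. Gibbons, D. N. Page, and C. N. Pope, \emph{Einstein metrics on $S^3$, $\R^3$ and $\R^4$ bundles}, Comm. Math. Phys. \textbf{127} (1990), 529--553.
\bibitem{HML} K. H\"uper, I. Markina, and F. Silva Leite, \emph{A Lagrangian approach to extremal curves on Stiefel manifolds}, J. Geom. Mech. \textbf{13} (2021), 55--72.
\bibitem{Jensen} G. R. Jensen, \emph{Einstein metrics on principal fibre bundles}, J. Differential Geom. \textbf{8} (1973), 599--614.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, \emph{Linear and quasi-linear equations of parabolic type}, Amer. Math. Soc., 1968.
\bibitem{Nguyen} D. Nguyen, \emph{Curvatures of Stiefel manifolds with deformation metrics}, arXiv:2105.01834.
\bibitem{Perelman} G. Perelman, \emph{The entropy formula for the Ricci flow and its geometric applications}, arXiv:math/0211159.
\bibitem{Sagle} A. A. Sagle, \emph{Some homogeneous Einstein manifolds}, Nagoya Math. J. \textbf{39} (1970), 81--106.
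\bibitem{Stenzel} M. B. Stenzel, \emph{Ricci-flat metrics on the complexification of a compact rank one symmetric space}, Manuscripta Math. \textbf{80} (1993), 151--163.
\end{thebibliography}
\end{document}
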